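# A Short Convergence Proof of the Alternating Projection Method for Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating projection method is a standard way to look for a closest pair of points in two sets. Zhu and Li proved that, for closed semi-algebraic sets, its bounded iterates converge to a critical point under a three-point property and a local contraction property. Their proof rests on the nonsmooth Kurdyka–Łojasiewicz (KL) theorem. We give a one-page proof of the full statement that needs neither this theorem nor subdifferential calculus. It bounds the length of the iterates by the length of one curve with monotone coordinates, and it quotes only the Tarski–Seidenberg theorem and the monotonicity theorem in one variable. We also recover the convergence rates and shorten the application to equiangular tight frames.

## 1 Introduction

Let $\mathbb X,\mathbb Y\subset\mathbb R^n$ be nonempty closed sets, which need not be convex and need not meet. A closest pair of points is a solution of
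$$
\underset{x\in\mathbb X,\ y\in\mathbb Y}{\text{minimize}}\quad g(x,y)=\|x-y\|^2, \tag{1}
$$
where $\|\cdot\|$ is the Euclidean norm. Write $\mathcal P_{\mathbb V}(u)$ for the set of points of $\mathbb V$ nearest to $u$. Starting from $y_0\in\mathbb Y$, the *alternating projection method* chooses
$$
x_{k+1}\in\mathcal P_{\mathbb X}(y_k),\qquad y_{k+1}\in\mathcal P_{\mathbb Y}(x_{k+1}), \tag{2}
$$
with ties broken arbitrarily.

The values $g(x_k,y_k)$ never increase, but the iterates can have a continuum of cluster points [2]. Zhu and Li [1, Theorem 1] gave conditions under which the whole sequence converges. This paper gives a simpler proof of their theorem.

### 1.1 Earlier related work

For intersecting nonconvex sets, local convergence of (2) was proved under transversality or regularity conditions by Lewis, Luke and Malick [3], Drusvyatskiy, Ioffe and Lewis [4], and Noll and Rondepierre [5]. The last of these papers uses a three-point estimate. Zhu and Li [1] allowed disjoint sets, and Noll [6] later treated that case under geometric hypotheses.

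Both [1] and [6] use the KL method developed in [7, 8]. They identify the cluster points as critical, quote a nonsmooth KL theorem such as that of [9], and make it uniform near the cluster set. A concave change of the objective values then turns the decrease into a bound on the steps. The most economical version of this method that we know is due to Lewis and Tian [10], who replace subgradients by slopes. Their argument still passes through the KL inequality on manifolds, a stratification, uniformization over the cluster set, and a concave desingularizing function [10, Theorems 4.1, 4.3, 5.4 and 6.5].

We borrow an idea from the proof of the KL inequality itself. Kurdyka [11] considered the *talweg*, a curve that crosses each level set where the gradient is nearly smallest. D'Acunto and Kurdyka [12] used such curves to bound the length of gradient trajectories. Bolte, Daniilidis, Ley and Mazet [13] characterized the KL inequality by them, and one also appears in [10, Theorem 4.1]. Our final summation by the arithmetic–geometric mean inequality is standard as well [7, 8].

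### 1.2 Outline and contributions

- In Sections 2.1–2.3 we prove [1, Theorem 1] at full strength. The proof also shows that $\{y_k\}$ converges without the local contraction property.
- In Section 2.4 we derive the rates of [1, Theorem 2], and in Section 3 we treat equiangular tight frames without eigenvector perturbation bounds. The main proof uses neither section.

The simplification comes from drawing the talweg in the compact set of *projection triples* $u\to x\to y$ and minimizing the step $\|u-y\|$ there. Along any differentiable curve of such triples, the two projections give two orthogonality relations, however singular the sets are. The required Łojasiewicz-type estimate then takes one line, and we integrate it directly between consecutive objective values. No stratification, analysis of the cluster set, uniformization or desingularizing function is needed.

## 2 Convergence analysis of the alternating projection method

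We first fix the terminology and state the two quoted facts.

**Definition 1.** For $z=(x,y)$, let $f(z)=g(x,y)$ if $z\in\mathbb X\times\mathbb Y$ and $f(z)=+\infty$ otherwise. A vector $v$ is a *Fréchet subgradient* of $f$ at $z\in\mathbb X\times\mathbb Y$ if
$$
f(z')\ge f(z)+\langle v,z'-z\rangle-o(\|z'-z\|)\qquad\text{as } z'\to z.
$$
The *limiting subdifferential* $\partial f(z)$ consists of the limits of Fréchet subgradients at points $z_j\to z$ with $f(z_j)\to f(z)$. In particular, it contains every Fréchet subgradient at $z$. The point $z$ is *critical* if $0\in\partial f(z)$.

A set is *semi-algebraic* if it is a finite union of sets, each given by finitely many polynomial equations and inequalities. In $\mathbb R$, these are the finite unions of points and intervals. A map is semi-algebraic if its graph is.

- **Tarski–Seidenberg theorem** [14, Section 2.2]. A set defined from semi-algebraic conditions by finitely many logical connectives and quantifiers over real variables is semi-algebraic.
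- **Monotonicity theorem** [15, 4.1]. If $h:(r,b)\to\mathbb R$ is semi-algebraic, then for some $b'\in(r,b)$ it is $C^1$ and monotone (possibly constant) on $(r,b')$.

The hypotheses are those of Zhu and Li.

**Assumption 1.** The sets $\mathbb X,\mathbb Y$ are closed and semi-algebraic, and the sequence (2) is bounded. There are subsets $\overline{\mathbb X}\subset\mathbb X$, $\overline{\mathbb Y}\subset\mathbb Y$, an index $k_0\ge1$ and constants $\alpha,\beta,\epsilon>0$ such that $(x_k,y_k)\in\overline{\mathbb X}\times\overline{\mathbb Y}$ for $k\ge k_0$ and the following hold.

(i) *Three-point property.* For $\tilde x\in\overline{\mathbb X}$, $y\in\overline{\mathbb Y}$ and $\tilde y\in\mathcal P_{\mathbb Y}(\tilde x)$,
$$
\alpha\|y-\tilde y\|^2\le g(\tilde x,y)-g(\tilde x,\tilde y).
$$

(ii) *Local contraction property.* For $y,\tilde y\in\overline{\mathbb Y}$ with $\|y-\tilde y\|\le\epsilon$,
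$$
\|\mathcal P_{\mathbb X}(y)-\mathcal P_{\mathbb X}(\tilde y)\|\le\beta\|y-\tilde y\|.
$$

**Remark 1.** In [1], the left side of (i) is a function $\delta_\alpha(y,\tilde y)$. Its lower bound is printed as $\alpha\|y-\tilde y\|$ and used as $\alpha\|y-\tilde y\|^2$. We cover both readings: we apply (i) only to iterates, and on a bounded set the first bound implies the second with another constant. We apply (ii) only to the projections chosen in (2). The subsets $\overline{\mathbb X},\overline{\mathbb Y}$ need not be closed or semi-algebraic.

### 2.1 Consequences of Assumption 1 and plan of the proof

Put
$$
t_k=g(x_k,y_k),\qquad s_k=\|y_k-y_{k-1}\|.
$$
The three-point property and the inequality $g(x_{k+1},y_k)\le g(x_k,y_k)$ give
$$
\alpha s_{k+1}^2\le t_k-t_{k+1}\qquad(k\ge k_0). \tag{3}
$$
Hence $t_k$ decreases to a limit $r\ge0$, and $s_k\to0$. The local contraction property then gives
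$$
\|x_{k+1}-x_k\|\le\beta s_k\qquad\text{for all large }k. \tag{4}
$$
These observations are also the starting point of [1].

The task is to prove $\sum s_k<\infty$. We will find a curve of finite length whose successive arcs have lengths $\ell_k$ with $t_k-t_{k+1}\le2s_k\ell_k$. Combined with (3), this makes the steps summable.

### 2.2 A comparison curve

Take a closed ball $B$ containing all the iterates, and let
$$
K=\{(u,x,y)\in B^3:\ x\in\mathcal P_{\mathbb X}(u),\ y\in\mathcal P_{\mathbb Y}(x)\}.
$$
This set is compact, since $\mathbb X,\mathbb Y$ are closed and distance functions are continuous. It is semi-algebraic by Tarski–Seidenberg. Call $\|x-y\|^2$ the *level* of a triple and $\|u-y\|$ its *step*. Thus $(y_{k-1},x_k,y_k)$ lies in $K$, with level $t_k$ and step $s_k$.

**Lemma 1.** *Suppose $t_k>r$ for all $k\ge k_0$. Then on some interval $(r,b)$ there is a $C^1$ curve $t\mapsto(u(t),x(t),y(t))\in K$, of level $t$ at parameter $t$, such that:*

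(i) *its step $m(t)=\|u(t)-y(t)\|$ is the least among the triples of level $t$ in $K$, and $m$ is monotone;*

(ii) $\int_r^b\|\dot x(t)\|\,dt<\infty$;

(iii) $1\le 2\,m(t)\,\|\dot x(t)\|$ *for all* $t\in(r,b)$.

*Proof.* The levels attained on $K$ form a semi-algebraic subset of $\mathbb R$. It contains the numbers $t_k\downarrow r$, so it contains an interval $(r,b)$. For $t\in(r,b)$, the triples of level $t$ with least step form a nonempty compact set. Let $(u(t),x(t),y(t))$ be its lexicographically smallest element. This map and $m$ are semi-algebraic by Tarski–Seidenberg. By the monotonicity theorem, we may decrease $b$ so that $m$ and all coordinates of the map are $C^1$ and monotone. This proves (i).

Each coordinate of $x(t)$ is monotone and bounded, so its derivative is absolutely integrable. This proves (ii).

Fix $t$. Since $x(t)$ is a point of $\mathbb X$ nearest to $u(t)$, the function $\tau\mapsto\|x(\tau)-u(t)\|^2$ is minimal at $\tau=t$. Likewise, $\tau\mapsto\|y(\tau)-x(t)\|^2$ is minimal at $\tau=t$. Therefore, at $t$,
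$$
\langle x-u,\dot x\rangle=0,\qquad\langle x-y,\dot y\rangle=0.
$$
Differentiating $t=\|x(t)-y(t)\|^2$ now gives (iii):
$$
1=2\langle x-y,\dot x-\dot y\rangle=2\langle u-y,\dot x\rangle\le2m\|\dot x\|.\qquad\square
$$

### 2.3 Convergence of the iterates to a critical point

**Theorem 1** (Zhu and Li [1]). *Under Assumption 1, the sequence $\{(x_k,y_k)\}$ has finite length and converges to a critical point of $f$.*

*Proof.* We first show that $\sum s_k<\infty$. If $t_k=r$ for some $k\ge k_0$, all later steps vanish by (3). Otherwise take the curve of Lemma 1, and choose $j\ge k_0$ with $t_j<b$.

By (i), $m(t_k)\le s_k$ for $k\ge j$, so $m(t_k)\to0$ as $t_k\downarrow r$. Being monotone and nonnegative, $m$ is therefore nondecreasing. Hence $m\le s_k$ on $[t_{k+1},t_k]$. Integrating (iii) over this interval and using (3), we get
$$
\alpha s_{k+1}^2\le t_k-t_{k+1}\le2s_k\ell_k,\qquad\text{where }\ \ell_k=\int_{t_{k+1}}^{t_k}\|\dot x(t)\|\,dt.
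$$
The arithmetic–geometric mean inequality yields $2s_{k+1}\le s_k+2\ell_k/\alpha$. Sum over $j\le k\le J$, cancel the common terms, and let $J\to\infty$. By (ii),
$$
\sum_{k>j}s_k\le s_j+\frac2\alpha\int_r^{t_j}\|\dot x(t)\|\,dt<\infty.
$$
In both cases (4) shows that $\{(x_k,y_k)\}$ has finite length. It thus converges to some $z^\star=(x^\star,y^\star)$, and $(y^\star,x^\star,y^\star)\in K$ because $K$ is closed.

It remains to check criticality. For any $(u,x,y)\in K$ and $(x',y')\in\mathbb X\times\mathbb Y$, expanding the squares gives
$$
\begin{aligned}
g(x',y')&=g(x,y')+\big[g(x',u)-g(x,u)\big]+2\langle u-y',x'-x\rangle\\
&\ge g(x,y)+2\langle u-y,x'-x\rangle-2\langle y'-y,x'-x\rangle.
\end{aligned}
$$
The inequality uses $y\in\mathcal P_{\mathbb Y}(x)$ and $x\in\mathcal P_{\mathbb X}(u)$. The last term is of second order, so Definition 1 gives
$$
(2(u-y),0)\in\partial f(x,y). \tag{5}
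$$
For the triple $(y^\star,x^\star,y^\star)$, this says $0\in\partial f(z^\star)$. $\square$

**Remark 2.** The local contraction property was used only to pass from $\{y_k\}$ to $\{x_k\}$. Without it, $\{y_k\}$ still has finite length and a limit $y^\star$; compare [6, Theorem 2]. Every cluster point $\bar x$ of $\{x_k\}$ then satisfies $(y^\star,\bar x,y^\star)\in K$, so $\bar x\in\mathcal P_{\mathbb X}(y^\star)$ and $(\bar x,y^\star)$ is critical. In particular, the whole sequence converges to a critical point whenever $\mathcal P_{\mathbb X}(y^\star)$ is a single point. Some condition is needed: if $\mathbb Y=\{0\}$ and $\mathbb X$ is the unit sphere, then $\{x_k\}$ can be any sequence in $\mathbb X$.

**Remark 3.** In any o-minimal structure on the real field, definable sets are closed under first-order definitions and the monotonicity theorem holds [15]. The proof therefore applies unchanged to closed sets definable in such a structure.

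### 2.4 Rate of convergence

The second theorem of [1] takes a KL exponent as its hypothesis. It follows from (3)–(5) through the usual recursion for the objective values [7, 10]. Write $z_k=(x_k,y_k)$.

**Theorem 2** (Zhu and Li [1]). *In the setting of Theorem 1, suppose there are $C,\eta>0$ and $\theta\in[0,1)$ such that*
$$
(f(z)-f(z^\star))^\theta\le C\operatorname{dist}(0,\partial f(z))
$$
*for all $z$ near $z^\star$ with $0<f(z)-f(z^\star)<\eta$.*

(i) *If $\theta=0$, then $z_k=z^\star$ for all large $k$.*

(ii) *If $0<\theta\le\frac12$, then $\|z_k-z^\star\|=O(\rho^k)$ for some $\rho\in(0,1)$.*

(iii) *If $\frac12<\theta<1$, then $\|z_k-z^\star\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* Put $e_k=t_k-r=f(z_k)-f(z^\star)$. If $e_k=0$ for some $k\ge k_0$, the sequence is eventually constant by (3) and (4). Otherwise (5) gives $e_k^\theta\le2Cs_k$ for large $k$. With $c=\alpha/(4C^2)$, inequalities (3) and (4) then give, for large $k$,
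$$
e_{k-1}-e_k\ge c\,e_k^{2\theta},\qquad\|z_k-z^\star\|\le(1+\beta)\sum_{i\ge k}s_i. \tag{6}
$$

(i) For $\theta=0$, the first inequality contradicts $e_k\to0$. So the sequence is eventually constant.

(ii) For large $k$ we have $e_k\le1$, and hence $e_k\le e_{k-1}/(1+c)$. Thus $s_k\le\sqrt{e_{k-1}/\alpha}$ decays geometrically, and so do the tails in (6).

(iii) Let $q=1/(2\theta-1)>1$ and $w_k=k^qe_k$. Summing the first inequality of (6) from $k+1$ to $2k$ gives $e_k\ge ck\,e_{2k}^{2\theta}$, that is, $w_{2k}^{2\theta}\le2^{q+1}w_k/c$. Since $2\theta>1$, the numbers $w_k$ stay bounded along $k_1,2k_1,4k_1,\dots$ for a fixed large $k_1$. As $e_k$ is monotone, $e_k=O(k^{-q})$. By Cauchy–Schwarz and (3),
$$
\sum_{k<i\le2k}s_i\le\sqrt{ke_k/\alpha}=O\big(k^{-(q-1)/2}\big).
$$
Add these bounds for $k,2k,4k,\dots$ and use (6). Since $(q-1)/2=(1-\theta)/(2\theta-1)$, the claim follows. $\square$

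## 3 Convergence of alternating projections for equiangular tight frames

Remark 2 also shortens the applications, because uniqueness of one projection replaces a Lipschitz estimate. We illustrate this with the frame design method of Tropp, Dhillon, Heath and Strohmer [16].

Let $1\le N<L$, $a=L/N$ and $\xi=\sqrt{(L-N)/(N(L-1))}$, and give $\mathbb R^{L\times L}$ the Frobenius norm. Let $\mathbb X$ consist of the symmetric matrices with $N$ eigenvalues equal to $a$ and the others zero. Let $\mathbb Y$ consist of the symmetric matrices with unit diagonal and off-diagonal entries in $[-\xi,\xi]$. Denote the iterates (2) by $(G_k,H_k)$. The second assertion below is the result of [1, Section 3.2].

**Corollary 1.** *The sequence $\{H_k\}$ converges for every initialization. If $\|G_k-H_k\|_F^2<a^2/2$ for some $k$, then $\{(G_k,H_k)\}$ converges to a critical point.*

*Proof.* Both sets are compact and semi-algebraic. Since $\mathbb Y$ is convex, $\langle\tilde x-\tilde y,\tilde y-y\rangle\ge0$ for $\tilde y\in\mathcal P_{\mathbb Y}(\tilde x)$ and $y\in\mathbb Y$. This is the three-point property with $\alpha=1$. By Remark 2, $H_k$ converges to some $H^\star$.

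Under the additional hypothesis, $\operatorname{dist}(H^\star,\mathbb X)^2\le r<a^2/2$. Let $\lambda_1\ge\dots\ge\lambda_L$ be the eigenvalues of $H^\star$. As in [1], we use the Hoffman–Wielandt inequality: the Frobenius distance between symmetric matrices is at least the Euclidean distance between their ordered spectra. It gives
$$
(a-\lambda_N)^2+\lambda_{N+1}^2<a^2/2,
$$
which is impossible if $\lambda_N=\lambda_{N+1}$. A symmetric matrix with $\lambda_N>\lambda_{N+1}$ has exactly one nearest point in $\mathbb X$ [16, Theorem 3]. Remark 2 completes the proof. $\square$

## 4 Conclusion

The convergence theorem of Zhu and Li follows from comparing the iterates with one curve of projection triples of least step. Semi-algebraicity makes this curve differentiable and of finite length, and makes its step monotone. The orthogonality of the two projections and the three-point property then transfer finite length from the curve to $\{y_k\}$, and the local contraction property carries it to $\{x_k\}$.
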